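# Diffusion Purification Beyond the Wasserstein Bound: Effective Dimension and Matching Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion purification attacks an image watermark by adding Gaussian noise and then denoising. Saberi et al. (2024) bounded the error of every detector after this attack in terms of the Wasserstein distance between watermarked and clean images. Their bound gives no credit to the denoiser, and it becomes vacuous once the $\ell_2$ budget of the watermark is several times the noise level $\sigma$. We prove a bound that contains theirs and accounts for the denoiser. The part of a watermark that is sub-Gaussian over the choice of key is charged according to the effective dimension $d_{\rm eff}$ of the data, a normalized denoising error, instead of the number of pixels $d$. With an exact reverse diffusion started slightly above the injected noise level, the certified budget for such watermarks grows from order $\sigma$ to order $\sigma\sqrt{d/d_{\rm eff}}$. No manifold, smoothness or log-concavity assumption is needed. For Gaussian keys we obtain the optimal constant. Finally, for every image distribution, we construct watermarks that match our bounds up to constant factors and explicit additive errors. If the detector cannot see the original image, the match loses at most a logarithmic factor on bounded data.

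## 1 Introduction

Watermarks are a leading way to identify AI-generated images, and their value depends on whether they survive editing. Diffusion purification is a particularly relevant edit, because it needs neither the key nor access to the detector.

Let $\mathcal R$ and $\mathcal F$ be the distributions of clean and watermarked images in $\mathbb R^d$, and let $\mathcal R^t,\mathcal F^t$ be their purified versions. Theorem 1 of Saberi et al. (2024) states that the evasion and spoofing errors of every detector $D$ satisfy

$$e_0(\mathcal F^t,D)+e_1(\mathcal R^t,D)\ \ge\ 1-\mathsf{erf}\Big(\frac{\mathsf W(\mathcal R,\mathcal F)}{2\sqrt2\,\sigma}\Big),\qquad \sigma^2=\frac{1-\bar\alpha_t}{\bar\alpha_t}. \tag{1}$$

Here $\mathsf W$ is the 1-Wasserstein distance for the $\ell_2$ norm, and $\bar\alpha_t$ is the cumulative diffusion coefficient. This bound compares the perturbation of the whole image with the noise in a single pixel. At $\mathsf W=10\sigma$, its right side is below $10^{-6}$.

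Inequality (1) is an equality for point masses and the identity denoiser, so a better bound has to use more information. We use two features of the problem: reverse diffusion samples from a posterior, and the watermark depends on a random key. For example, suppose the key selects a uniformly random direction for a perturbation of length $W$. For a slightly extended form of the attack, we show that

$$\mathbb E_{\rm key}[e_0+e_1]\ \ge\ 1-\mathsf{erf}\Big(\frac{W}{\sigma}\sqrt{\frac{d_{\rm eff}}{d}}\Big),$$

even if the detector knows the key. The effective dimension $d_{\rm eff}\le d$ is the minimum mean squared denoising error divided by the noise variance. Thus data that can be denoised accurately gives the attacker both low distortion and a strong removal guarantee.

**Summary of Contributions.**

1. We strengthen (1) for the original attack. The new bound applies to every watermarking scheme, allows an inexact denoiser, and has (1) as a special case (Theorem 1).
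2. We show that a slightly longer reverse process removes all explicit dependence on $d$ from the bound (Theorem 2).
3. For Gaussian keys, we recover the exact form of (1) with the budget multiplied by $\sqrt{d_{\rm eff}/d}$, and we show that the constant is optimal (Theorem 3).
4. We prove converses for every image distribution (Theorem 4). We also show that the original attack needs a dimension-dependent term (Proposition 1).

## 2 Prior Work

**Certified Watermark Removal.** Purification was introduced as an adversarial defense by Nie et al. (2022). The closest results to ours are (1) and the theorem of Zhao et al. (2024). The latter gives $e_0\ge\Phi(\Phi^{-1}(1-e_1)-L\Delta/\sigma)$ for perturbations of norm at most $\Delta$, where $L$ is a local Lipschitz constant of the embedding in which noise is added. Both results pass through the denoiser by data processing, as does the indistinguishability argument of Gu et al. (2026). Bao et al. (2026) bound the information that passes through the forward channel, and treat the reverse map under a Lipschitz assumption. These arguments give no guarantee against all detectors when the watermark is still detectable in the noisy input. That is the regime of our theorems.

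**The Effect of Denoising.** The idea that filtering suppresses watermarks which do not resemble the data is classical; see Su and Girod (2002) for linear filters. For data in a known subspace, the factor $L$ of Zhao et al. captures it. Yao et al. (2026) argue that reverse diffusion shrinks the watermark residue, assuming a data manifold, a local Gaussian approximation and a mostly off-manifold watermark. Jeon et al. (2026) compute capacities under regeneration in a Gaussian model. We bound total variation for arbitrary data distributions. Duong et al. (2026) use more denoising than inversion steps for a different purpose, namely to recover watermarks.

**Techniques.** We use a standard stability inequality for reweighted measures (see Sprungk, 2019), the second-moment method for Gaussian mixtures (Ingster and Suslina, 2003), and the exchangeability of a signal and a posterior sample, known as Nishimori symmetry. Theorem 3(b) is a finite-perturbation counterpart of the Fisher information bounds of Barnes et al. (2019). The blind watermark in Theorem 4 adapts spread-transform dither modulation (Chen and Wornell, 2001) and reads it with a random Fourier feature (Rahimi and Recht, 2007).

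## 3 Robustness of Keyed Watermarks against Diffusion Purification

We first treat the original attack, then the extended attack, then Gaussian keys. All proofs are in the appendices.

### 3.1 Fundamental constraints from the denoiser

Let $X\sim\mathcal R$, where $\mathcal R$ has a finite second moment. The image $X$, the key $k$ and the noise $Z\sim\mathcal N(0,I)$ are independent. A scheme is a family of distributions $\mathcal F_k$. A detector is a family of possibly randomized maps $D_k:\mathbb R^d\to\{0,1\}$. All families are jointly measurable.

**Definition 1 (Errors and Advantage).** Put $e_0(\mathcal F,D)=\mathbb P_{x\sim\mathcal F}[D(x)=0]$ and $e_1(\mathcal R,D)=\mathbb P_{x\sim\mathcal R}[D(x)=1]$. The *advantage* of a detector is $1-\mathbb E_k[e_0+e_1]$.

For each key, $1-e_0-e_1$ is at most the total variation between the two distributions being tested. Write $\psi_\sigma(w)=\mathsf{erf}(w/(2\sqrt2\sigma))$, which is increasing and concave on $[0,\infty)$. We use (1) in the following form (Saberi et al., 2024, Lemma 1): for all distributions $P,Q$,

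$$\mathsf{TV}\big(P*\mathcal N(0,\sigma^2I),\,Q*\mathcal N(0,\sigma^2I)\big)\le\psi_\sigma(\mathsf W(P,Q)). \tag{2}$$

**Definition 2 (Diffusion Purification).** After the noisy image is divided by $\sqrt{\bar\alpha_t}$, purification maps $x$ to a sample from $G(\cdot\mid x+\sigma Z)$, where the denoiser $G$ is a Markov kernel. We write $P^t$ for the output distribution on inputs from $P$. The *exact denoiser* at level $\sigma$ for a prior $\Pi$ is

$$q^\Pi_\sigma(dx'\mid y)\ \propto\ e^{-\|y-x'\|^2/2\sigma^2}\,\Pi(dx').$$

This is the output law of the exact reverse diffusion for $\Pi$.

**Definition 3 (Distortion Profile and Effective Dimension).** Draw $X'\sim q^\Pi_\sigma(\cdot\mid X+\sigma Z)$ and put

$$V^\Pi_\sigma=X'-X,\qquad M^\Pi_\sigma(a)=\mathbb E\min\{1,\ a\|V^\Pi_\sigma\|/\sigma\}.$$

We omit $\Pi$ when $\Pi=\mathcal R$. The *effective dimension* at level $\sigma$ is $d_\sigma=\mathbb E\|V_\sigma\|^2/(2\sigma^2)$.

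When $\Pi=\mathcal R$, the images $X$ and $X'$ are independent and identically distributed given $Y=X+\sigma Z$. Hence $\sigma^2d_\sigma=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$, and the mean squared error of *any* denoiser is an upper bound on $\sigma^2d_\sigma$. In particular,

$$d_\sigma\le d,\qquad M_\sigma(a)\le a\sqrt{2d_\sigma}.$$

**Definition 4 (Spread Perturbations and Residual Distance).** A perturbation $\delta(x,k)\in\mathbb R^d$ is *$s$-spread* if

$$\mathbb E_k\,e^{\langle v,\delta(x,k)\rangle}\le e^{s^2\|v\|^2/2}\qquad\text{for all }x,v.$$

Let $\mathcal R^\delta_k$ be the law of $X+\delta(X,k)$ for fixed $k$. The *residual distance* of a scheme is

$$\mathsf W_s=\inf_{\delta\ s\text{-spread}}\ \mathbb E_k\,\mathsf W(\mathcal R^\delta_k,\mathcal F_k).$$

The scheme is *$s$-spread* if $\mathcal F_k=\mathcal R_k^\delta$ for such a $\delta$, in which case $\mathsf W_s=0$.

Every scheme satisfies $\mathsf W_s\le\mathsf W_0=\mathbb E_k\mathsf W(\mathcal R,\mathcal F_k)$. Expanding the definition at $v=0$ gives $\mathbb E_k\delta=0$ and $\mathbb E_k\|\delta\|^2\le s^2d$. The following perturbations are $s$-spread and have root mean square norm exactly $W=s\sqrt d$:

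- a Gaussian pattern $\mathcal N(0,s^2I)$;
- a uniformly random vector of length $s\sqrt d$;
- independent signs $\pm s$ in any orthonormal basis;
- quantization with step $\sqrt{12}\,s$ and independent uniform dithers.

They remain $s$-spread after multiplication by any image-dependent mask of operator norm at most one.

**Theorem 1.** *Let $G$ be any denoiser and $\Pi$ any prior. Put $\varepsilon=\mathbb E\,\mathsf{TV}(G(\cdot\mid Y),q^\Pi_\sigma(\cdot\mid Y))$, where $Y=X+\sigma Z$. For every scheme, every detector and every $s\ge0$,*

$$\mathbb E_k\big[e_0(\mathcal F_k^t,D_k)+e_1(\mathcal R^t,D_k)\big]\ \ge\ 1-\psi_\sigma(\mathsf W_s)-3M^\Pi_\sigma(s/\sigma)-\frac{s^2\sqrt d}{\sigma^2}-2\varepsilon\,\mathbf 1_{s>0}.$$

Taking $s=0$ and a fixed key gives (1). The attack does not depend on $s$, so one may optimize over it. The error $\varepsilon$ is measured only on noisy *clean* images.

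For an $s$-spread scheme with $W=s\sqrt d$ and $G=q_\sigma$, the advantage is at most

$$3\sqrt2\,\frac W\sigma\sqrt{\frac{d_\sigma}d}+\frac{W^2}{\sigma^2\sqrt d}.$$

Removal is therefore certified for $W\ll\sigma\min\{\sqrt{d/d_\sigma},\,d^{1/4}\}$. For an additive pattern of length $W$, the Wasserstein distance is exactly $W$, so (1) requires $W\ll\sigma$.

The proofs bound the expected total variation. By Markov's inequality, a bound $\beta$ on the advantage thus implies $e_0+e_1\ge1-\sqrt\beta$ for all but a $\sqrt\beta$ fraction of keys.

The residual term cannot be dropped. If $\mathcal R$ is a Gaussian of variance $\sigma^2$ on a line, and $\mathcal F$ is its shift by $W$ along that line, then $d_\sigma=1/2$ and exact purification leaves total variation $\psi_\sigma(W/2)$.

### 3.2 High perturbation budget watermarks: a dimension-free bound

The term $s^2\sqrt d/\sigma^2$ arises because the watermark raises the noise level above the one the denoiser expects. The attacker can allow for this.

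**Definition 5 (Extended Purification).** Given $s>0$, put $\tau^2=\sigma^2+s^2$. The extended attack maps $x$ to a sample from $q_\tau(\cdot\mid x+\sigma Z)$. We write $\widetilde P$ for its output distribution on inputs from $P$.

**Theorem 2.** *Let $s>0$ and $\kappa=\sigma+s^2/\sigma$. For every scheme and every detector,*

$$\mathbb E_k\big[e_0(\widetilde{\mathcal F}_k,D_k)+e_1(\mathcal R,D_k)\big]\ \ge\ 1-\psi_\sigma(\mathsf W_s)-\min\Big\{2M_\kappa(s/\sigma),\ \mathsf{erf}\Big(\frac{s\sqrt{d_\kappa}}\sigma\Big)\Big\}.$$

*With $\widetilde{\mathcal R}$ in place of $\mathcal R$, the bound holds with $3M_\kappa(s/\sigma)$ in place of the minimum.*

The first statement compares attacked watermarked images with untouched clean images. This agrees with the setting of (1) for the exact denoiser, where $\mathcal R^t=\mathcal R$.

The proof also controls image quality. For an $s$-spread scheme, the joint law of the original image and the output differs from that of $(X,X+V_\kappa)$ by at most the displayed minimum in total variation. Up to that error, the attack distorts as much as ordinary purification of a clean image at level $\kappa$.

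### 3.3 Gaussian keys: the optimal constant

Call an $s$-spread scheme *Gaussian* if $\delta(x,k)\sim\mathcal N(0,s^2I)$ for each $x$. The dependence of $\delta$ on $x$ is otherwise arbitrary.

**Theorem 3.** *For every Gaussian $s$-spread scheme with $s>0$, and every detector, the following hold.*

*(a) Under the extended attack,*

$$\mathbb E_k\big[e_0(\widetilde{\mathcal F}_k,D_k)+e_1(\mathcal R,D_k)\big]\ \ge\ 1-\mathsf{erf}\Big(\frac{s\sqrt{d_\tau}}{2\sqrt2\,\sigma}\Big).$$

*The constant $2\sqrt2$ cannot be increased.*

*(b) Under the original attack, with any denoiser that has at most $2^B$ possible outputs, the advantage is at most $\psi_\sigma(s\sqrt{2B\ln2})+s^2\sqrt d/\sigma^2$.*

Part (a) is (1) with the budget $W=s\sqrt d$ replaced by $W\sqrt{d_\tau/d}$, which is never larger. Part (b) covers an arbitrary neural denoiser followed by compression to $B$ bits.

As a hypothetical example, take $d=3\cdot256^2$ and $W=10\sigma$, so that $\tau$ and $\kappa$ exceed $\sigma$ by less than $0.06\%$. Suppose the effective dimension at these levels is at most $d/100$.

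| Result | Lower bound on $e_0+e_1$ |
|---|---|
| Inequality (1) | about $5.7\times10^{-7}$ |
| Theorem 2, any spread scheme | $0.157$ |
| Theorem 3(a), Gaussian scheme | $0.617$ |

## 4 Robustness-Distortion Trade-off of Spread Watermarks

We now show that the distortion profile is the right quantity for each individual distribution $\mathcal R$.

**Definition 6 (Informed and Blind Detectors).** For a scheme $\mathcal F_k=\mathcal R^\delta_k$, an *informed* detector also receives the original image $X$. It must decide whether $X$ or $X+\delta(X,k)$ was attacked. The detectors of Section 3 are *blind*.

For blind detectors we use the largest contribution of one dyadic scale to the profile:

$$M^*_\sigma(a)=\max_{r\in2^{\mathbb Z}}\ \min\{1,ar\}\ \mathbb P\big[r/2<\|V_\sigma\|/\sigma\le r\big].$$

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Fix any $\mathcal R$ and $0<s\le\sigma$. Let $A_{\rm inf}\ge A_{\rm blind}$ be the suprema of the advantage over $s$-spread schemes and over informed and blind detectors, respectively, with the attack applied under both hypotheses.*

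*(a) For the original attack with $G=q_\sigma$, writing $\eta=s^2\sqrt d/\sigma^2$,*

$$cM_\sigma(s/\sigma)-C\eta\ \le\ A_{\rm inf}\ \le\ 3M_\sigma(s/\sigma)+\eta,\qquad A_{\rm blind}\ \ge\ cM^*_\sigma(s/\sigma)-C\eta.$$

*(b) For the extended attack,*

$$cM_\tau(s/\tau)-Cs^2/\tau^2\ \le\ A_{\rm inf}\ \le\ 3M_\kappa(s/\sigma),\qquad A_{\rm blind}\ \ge\ cM^*_\tau(s/\tau)-Cs^2/\tau^2.$$

The two noise levels in (b) differ by the factor $\sqrt{1+s^2/\sigma^2}$.

The two profiles are close. If the support of $\mathcal R$ has diameter at most $\Delta$, with $\Delta\ge s$, then summing over the scales $s/\sigma<r<2\Delta/\sigma$ gives

$$M_\sigma(s/\sigma)\le s^2/\sigma^2+\big(2+\log_2(\Delta/s)\big)M^*_\sigma(s/\sigma).$$

If $\|V_\sigma\|/\sigma$ is within a factor two of $\sqrt{d_\sigma}$ with probability at least $1/2$, there is no logarithmic loss. Three scales cover that event, so $M_\sigma(a)$ and $M^*_\sigma(a)$ both have order $\min\{1,a\sqrt{d_\sigma}\}$.

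The term $\eta$ in the upper bound reflects a real failure of the original attack.

**Proposition 1.** *Let $0<s\le\sigma$ and $\eta=s^2\sqrt d/\sigma^2$. There are a distribution $\mathcal R$ with $M_\sigma(s/\sigma)\le2e^{-\eta^2/36}$, an $s$-spread scheme and a blind detector whose advantage under the original attack with $G=q_\sigma$ is at least $1-3e^{-\eta^2/72}$.*

## 5 Conclusion

Denoising can erase watermarks that remain easy to detect after the noise is added. For spread watermarks, the surviving advantage is governed by the distortion that purification causes on clean images, and the certified budget grows by a factor of order $\sqrt{d/d_{\rm eff}}$.

The improvement is averaged over keys and concerns only the spread part of a watermark. A semantic watermark, or a fixed trained encoder with a short key, may have a large residual distance. Theorems 2 and 3(a) use the exact reverse process, and we have not measured $\varepsilon$ for trained networks.

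## 6 Ethics Statement

This is a theoretical study of a publicly known attack and a small variant of it. It is meant to help designers avoid treating a large perturbation budget as evidence of robustness. No deployed system was attacked.

## A Proof of Theorem 1

**Statement.** *The advantage under the original attack is at most $\psi_\sigma(\mathsf W_s)+3M^\Pi_\sigma(s/\sigma)+s^2\sqrt d/\sigma^2+2\varepsilon\mathbf 1_{s>0}$.*

*Proof.* For $s=0$, apply (2), data processing and Jensen's inequality. Assume from now on that $s>0$.

For a probability measure $P$ and a positive integrable function $h$, let $P^h$ be the probability measure proportional to $hP$. For a fixed image $x$, write $v=x'-x$ and define the bounded function

$$h_\delta(x')=\exp\big(\langle\delta,v\rangle-s^2\|v\|^2/2\big).$$

Note that $0\le1-h_0\le\min\{1,s\|v\|\}$. In the next two lemmas, $x$ is fixed and $\delta=\delta(x,k)$ is $s$-spread.

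**Lemma 1.** *Let $P$ have a finite second moment and not depend on $k$. Then:*

1. *$\mathsf{TV}(P,P^h)\le\int|h-1|\,dP$ for every positive integrable $h$;*
2. *$\mathbb E_k|h_\delta(x')-1|\le2\min\{1,s\|v\|\}$ for every $x'$;*
3. *$\mathbb E_k\,\mathsf{KL}(P\,\|\,P^{h_\delta})\le\frac{s^2}2\int\|v\|^2\,dP$.*

*Proof.* For part 1, put $\bar h=\int h\,dP$. If $\bar h\le1$, the total variation equals $\int(1-h/\bar h)_+dP\le\int(1-h)_+dP$. If $\bar h>1$, it equals $\int(h/\bar h-1)_+dP\le\int(h-1)_+dP$.

Definition 4 gives $\mathbb E_kh_\delta\le1$ and $\mathbb E_k\ln h_\delta=-s^2\|v\|^2/2$. By Jensen's inequality, $b=\mathbb E_k\sqrt{h_\delta}\ge e^{-s^2\|v\|^2/4}$. Cauchy–Schwarz now proves part 2:

$$\big(\mathbb E_k|h_\delta-1|\big)^2\le\mathbb E_k(\sqrt{h_\delta}-1)^2\ \mathbb E_k(\sqrt{h_\delta}+1)^2\le(2-2b)(2+2b)\le4\big(1-e^{-s^2\|v\|^2/2}\big).$$

For part 3, write $\mathsf{KL}(P\|P^{h_\delta})=\ln\bar h_\delta-\int\ln h_\delta\,dP$, and use $\mathbb E_k\ln\bar h_\delta\le\ln\mathbb E_k\bar h_\delta\le0$. ∎

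**Lemma 2.** *With the key averaged out, the laws of $\sigma Z+\delta$ and $\sigma Z$ are within total variation $s^2\sqrt d/\sigma^2$.*

*Proof.* Rescale so that $\sigma=1$. Let $E=\{s\|\delta\|\le1\}$ and

$$L(z)=\mathbb E_k\big[\mathbf 1_E\,e^{\langle\delta,z\rangle-\|\delta\|^2/2}\big].$$

The density of $Z+\delta$ relative to $Z$ is at least $L$. So the total variation is at most $\mathbb E(1-L(Z))_+\le(\mathbb E(1-L(Z))^2)^{1/2}$.

We have $\mathbb EL(Z)=\mathbb P(E)$. With an independent copy $\delta'$ of $\delta$,

$$\mathbb EL(Z)^2\le\mathbb E\big[\mathbf 1_Ee^{\langle\delta,\delta'\rangle}\big]\le\mathbb E\big[\mathbf 1_Ee^{s^2\|\delta\|^2/2}\big].$$

Since $e^{u/2}-1\le u$ on $[0,1]$, it follows that

$$\mathbb E(1-L(Z))^2\le\mathbb P(E^c)+\mathbb E\big[\mathbf 1_E(e^{s^2\|\delta\|^2/2}-1)\big]\le s^2\,\mathbb E\|\delta\|^2\le s^4d.\qquad∎$$

We return to the theorem and rescale so that $\sigma=1$. Fix an $s$-spread $\delta$. Abbreviate $q_y=q_1^\Pi(\cdot\mid y)$ and $G_y=G(\cdot\mid y)$, and put

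$$\epsilon(y)=\mathsf{TV}(G_y,q_y),\qquad f(x,y)=\min\Big\{1,\ \epsilon(y)+\int(1-h_0)\,dq_y\Big\}.$$

Because $q_{y+\delta}(dx')\propto e^{\langle\delta,x'\rangle}q_y(dx')$, we have

$$(q_y)^{h_\delta}=(q_{y+\delta})^{h_0}.$$

Apply the triangle inequality through this measure, and use Lemma 1(1) on each side:

$$\mathsf{TV}(G_y,G_{y+\delta})\le\epsilon(y)+\int|h_\delta-1|\,dq_y+f(x,y+\delta).$$

Set $x=X$, $y=Y=X+Z$ and $\delta=\delta(X,k)$, and take expectations. The first term has mean $\varepsilon$. The second has mean at most $2M_1^\Pi(s)$ by Lemma 1(2), since $k$ is independent of $(X,Z)$.

The function $f$ takes values in $[0,1]$ and does not depend on the key. Lemma 2, applied conditionally on $X$, therefore gives

$$\mathbb Ef(X,Y+\delta)\le\mathbb Ef(X,Y)+s^2\sqrt d\le\varepsilon+M_1^\Pi(s)+s^2\sqrt d.$$

Adding the three terms,

$$\mathbb E\,\mathsf{TV}(G_Y,G_{Y+\delta})\le3M^\Pi_1(s)+s^2\sqrt d+2\varepsilon. \tag{3}$$

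By convexity of total variation, (3) also bounds $\mathbb E_k\mathsf{TV}(\mathcal R^t,(\mathcal R^\delta_k)^t)$. Moreover, (2), data processing and Jensen's inequality give

$$\mathbb E_k\mathsf{TV}\big((\mathcal R^\delta_k)^t,\mathcal F_k^t\big)\le\psi_\sigma\big(\mathbb E_k\mathsf W(\mathcal R^\delta_k,\mathcal F_k)\big). \tag{4}$$

Add the two bounds and take the infimum over $\delta$. ∎

## B Proof of Theorem 2

**Statement.** *Under the extended attack, the advantage is at most $\psi_\sigma(\mathsf W_s)+\min\{2M_\kappa(s/\sigma),\mathsf{erf}(s\sqrt{d_\kappa}/\sigma)\}$ against $\mathcal R$, and at most $\psi_\sigma(\mathsf W_s)+3M_\kappa(s/\sigma)$ against $\widetilde{\mathcal R}$.*

*Proof.* Inequality (4) holds for every denoiser, so it suffices to treat $\mathcal F_k=\mathcal R^\delta_k$. Rescale so that $\tau=1$. Then $\sigma^2+s^2=1$ and $\kappa=1/\sigma$.

We couple the attack with exact purification of the clean image at level $\kappa$, using the same $Z$. Given $X=x$ and $Z=z$, the two output laws are

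$$P=q_\kappa(\cdot\mid x+\kappa z)\ \propto\ e^{\sigma\langle z,v\rangle-\sigma^2\|v\|^2/2}\,\mathcal R(dx'),$$

$$q_1(\cdot\mid x+\delta+\sigma z)\ \propto\ e^{\langle\delta+\sigma z,v\rangle-\|v\|^2/2}\,\mathcal R(dx').$$

Since $1-\sigma^2=s^2$, the second law is exactly $P^{h_\delta}$. The measure $P$ does not depend on the key. When it is averaged over $(X,Z)$, the output $x'$ has law $\mathcal R$ and $v$ has the law of $V_\kappa$. Using $s\|v\|=(s/\sigma)\|v\|/\kappa$, Lemma 1 gives

$$\mathbb E\,\mathsf{TV}(P,P^{h_\delta})\le2M_\kappa(s/\sigma),\qquad\mathbb E\,\mathsf{KL}(P\|P^{h_\delta})\le s^2d_\kappa/\sigma^2.$$

The Bretagnolle–Huber (1979) inequality states that $\mathsf{TV}\le\sqrt{1-e^{-\mathsf{KL}}}$, and its right side is concave in $\mathsf{KL}$. Also $1-e^{-u^2}\le\mathsf{erf}(u)^2$, as one sees by integrating $e^{-\|w\|^2}/\pi$ over the disc of radius $u$ and over the square $[-u,u]^2$. Hence

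$$\mathbb E\,\mathsf{TV}(P,P^{h_\delta})\le\mathsf{erf}\big(s\sqrt{d_\kappa}/\sigma\big).$$

Convexity of total variation proves the first claim. It also proves the remark on image quality, because the bounds were obtained conditionally on $X$.

On a clean input, the attack outputs $P^{h_0}$, and Lemma 1(1) gives $\mathbb E\,\mathsf{TV}(P,P^{h_0})\le M_\kappa(s/\sigma)$. Therefore

$$\mathbb E\,\mathsf{TV}(P^{h_0},P^{h_\delta})\le3M_\kappa(s/\sigma), \tag{5}$$

which proves the second claim. ∎

## C Proof of Theorem 3

**Statement.** *For Gaussian schemes, the advantage is at most $\psi_\sigma(s\sqrt{d_\tau})$ in case (a), with an optimal constant, and at most $\psi_\sigma(s\sqrt{2B\ln2})+s^2\sqrt d/\sigma^2$ in case (b).*

*Proof.* Let $\gamma=\mathcal N(0,I)$. We use the inequalities of Talagrand (1996) and Gross (1975):

$$\mathsf W(\nu,\gamma)^2\le2\,\mathsf{KL}(\nu\|\gamma)\le\int\Big\|\nabla\ln\frac{d\nu}{d\gamma}\Big\|^2d\nu. \tag{6}$$

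The first holds for every $\nu$, and the second whenever the density is smooth and positive.

Fix $X=x$, and let $X'$ be the attacked watermarked image. Put

$$U=(\delta+\sigma Z)/\tau,\qquad H=(\tau\delta/s-sU)/\sigma.$$

These vectors are jointly Gaussian and uncorrelated, and each has law $\gamma$. The denoiser sees only $x+\tau U$, so $H$ is independent of $(U,X')$.

Let $\nu_{x,X'}$ be the conditional law of $U$ given $X'$. The output depends on $k$ only through $\delta$. Computing the total variation between the joint law of $(\delta,X')$ and the product of its marginals in two ways, we get

$$\mathbb E_k\mathsf{TV}\big(\mathrm{law}(X'\mid k),\mathrm{law}(X')\big)=\mathbb E_{X'}\mathsf{TV}\big(\mathrm{law}(\delta\mid X'),\mathrm{law}(\delta)\big)\le\mathbb E_{X'}\,\psi_\sigma\big(s\,\mathsf W(\nu_{x,X'},\gamma)\big).$$

The last step applies (2) to $\tau\delta/s=sU+\sigma H$.

Now average over $X$, and put $J=\mathbb E\,\mathsf{KL}(\nu_{X,X'}\|\gamma)$. By (6) and Jensen's inequality, the expected total variation between the output law for key $k$ and the key-averaged output law is at most $\psi_\sigma(s\sqrt{2J})$.

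*Case (a).* The key-averaged output law is $\mathcal R$. As a function of $u$,

$$\frac{d\nu_{x,x'}}{d\gamma}(u)\ \propto\ \frac{e^{-\|x+\tau u-x'\|^2/2\tau^2}}{\int e^{-\|x+\tau u-x''\|^2/2\tau^2}\,\mathcal R(dx'')}.$$

The gradient of its logarithm is $(x'-\mu(x+\tau u))/\tau$, where $\mu(y)$ is the mean of $q_\tau(\cdot\mid y)$. By (6),

$$2J\le\mathbb E\|X'-\mu(X+\tau U)\|^2/\tau^2=d_\tau.$$

*Case (b).* Here $J=I(U;X'\mid X)\le B\ln2$. By Lemma 2, the key-averaged output law is within $s^2\sqrt d/\sigma^2$ of $\mathcal R^t$.

*Optimality in (a).* Take $\sigma=1$, $\mathcal R=\mathcal N(0,\beta I)$ and $\delta=k\sim\mathcal N(0,s^2I)$, with $s=w/\sqrt d$. Put $S=\beta/(\beta+\tau^2)$. Then $q_\tau(\cdot\mid y)=\mathcal N(Sy,S\tau^2I)$, so

$$d_\tau=Sd,\qquad\widetilde{\mathcal F}_k=\mathcal N\big(Sk,(\beta-S^2s^2)I\big).$$

Let $d\to\infty$ with $w$ and $\beta$ fixed. Then $\|k\|\to w$ in probability, and $s\sqrt{d_\tau}\to u:=w\sqrt{\beta/(1+\beta)}$. The change of variance contributes $O(s^2\sqrt d)\to0$ by Lemma 2. Hence

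$$\mathbb E_k\mathsf{TV}(\widetilde{\mathcal F}_k,\mathcal R)\to\psi_1\big(u/\sqrt{1+\beta}\big).$$

The likelihood-ratio detector attains this advantage. Letting $\beta\to0$ with $u$ fixed shows that the bound is approached at every value of $u$. ∎

## D Proof of Theorem 4

**Statement.** *For both attacks, $A_{\rm inf}$ is bounded above and below by multiples of $M$, and $A_{\rm blind}$ is bounded below by a multiple of $M^*$, with the noise levels and additive errors given in Theorem 4.*

*Proof.* The upper bounds follow from (3) and (5), which control total variation conditionally on $X$.

For the lower bounds, first consider the extended attack. Rescale so that $\tau=1$, which gives $s^2\le1/2$. Our schemes are Gaussian, so $U=\delta+\sigma Z$ is standard Gaussian and independent of $X$. The output is $X'\sim q_1(\cdot\mid X+U)$, and $V=X'-X$ has the law of $V_1$. For $a\in2^{\mathbb Z}$, put

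$$S_a=\{a/2<\|V\|\le a\},\qquad p_a=\mathbb P(S_a),\qquad m_a=\min\{1,sa\}.$$

**Lemma 3.** *Suppose $0<\lambda a^2\le1/5$. Let $w$ be a function of $\|V\|$ with $0\le w_0\le w\le w_1$ on $S_a$. Then*

$$\mathbb E\big[\mathbf 1_{S_a}w\sin(\lambda\langle U,V\rangle)\big]\ \ge\ \lambda a^2\Big(\frac{w_0p_a}{20}-12w_1\lambda^2a^2\Big).$$

The proof is in Appendix E.

Both schemes have the form $\delta=\rho H+\sqrt{s^2-\rho^2}\,\xi'$, where $0<\rho\le s$ and $H,\xi'$ are standard Gaussians independent of each other and of $(X,Z)$. Given $(X,U,V)$, the vector $H$ then has law $\mathcal N(\rho U,(1-\rho^2)I)$. Consequently, for any $\omega$ that depends only on $V$,

$$\mathbb E\sin(\omega\langle H,V\rangle)=\mathbb E\big[w\sin(\rho\omega\langle U,V\rangle)\big],\qquad w=e^{-(1-\rho^2)\omega^2\|V\|^2/2}. \tag{7}$$

**Informed detector.** Take $k=H$ and $\rho=s$. Set $\omega=m_a/(5sa^2)$ on $S_a$, and $\omega=0$ if $V=0$. The detector outputs $1$ with probability $(1+\sin(\omega\langle H,V\rangle))/2$.

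On clean inputs, $V$ is independent of $H$, so the acceptance probability is $1/2$. The advantage is therefore half of (7).

On $S_a$ we have $\omega a\le1/5$, so $1/2\le w\le1$. Apply Lemma 3 with $\lambda=m_a/(5a^2)$ and sum over $a$:

$$2A_{\rm inf}\ge\frac1{200}\sum_am_ap_a-\frac{12}{125}\sum_a\frac{m_a^3}{a^2}.$$

The first sum is at least $M_1(s)$. The second equals $\sum_{a\le1/s}s^3a+\sum_{a>1/s}a^{-2}$, which is at most $\frac{10}3s^2$. Thus $A_{\rm inf}\ge M_1(s)/400-s^2$.

**Blind detector.** Choose $r\in2^{\mathbb Z}$ with $m_rp_r=M_1^*(s)$. Since $m_a$ is positive and nondecreasing, $p_a\le p_r$ for all $a\ge r$. Put

$$K=\sum_{j\in\mathbb Z}16^je^{-4^j/16}\in[1,\infty),\qquad c_0=\frac1{2000K},\qquad\rho=\frac{c_0m_r}r\le s.$$

The key consists of independent $\xi,\xi'\sim\mathcal N(0,I)$ and an independent uniform phase $\varphi$. Define

$$\theta(x)=\langle\xi,x\rangle/r+\varphi\pmod{2\pi},\qquad H=-\operatorname{sign}(\sin\theta(x))\,\xi,\qquad\delta=\rho H+\sqrt{s^2-\rho^2}\,\xi'.$$

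For each $x$, the angle $\theta(x)$ is uniform and independent of $\xi$. By symmetry of $\xi$, the vector $H$ is standard Gaussian and independent of $\theta(x)$. So the scheme is Gaussian and $s$-spread. Moreover, $\theta(X)$ is independent of $(X,H,\xi',Z)$, and hence of $(H,V)$.

On input $x'$, the detector outputs $1$ with probability $(1+\cos\theta(x'))/2$. For inputs independent of the key, this averages to $1/2$. For attacked watermarked inputs,

$$\cos\theta(X')=\cos\theta(X)\cos(\langle H,V\rangle/r)+|\sin\theta(X)|\sin(\langle H,V\rangle/r).$$

Since $\mathbb E\cos\theta(X)=0$ and $\mathbb E|\sin\theta(X)|=2/\pi$, the advantage is $1/\pi$ times (7) with $\omega=1/r$.

Put $\lambda=\rho/r$, so that $\lambda r^2=c_0m_r\le1/5$. We have $w\le e^{-a^2/16r^2}$ on $S_a$, and $w\ge1/2$ on $S_r$. Split the shells into two groups.

- On shells with $\lambda a^2\le1/5$, apply Lemma 3, taking $w_0=1/2$ for $a=r$ and $w_0=0$ otherwise. They contribute at least $c_0m_rp_r/40-12K\lambda^3r^4$. Here $\lambda^3r^4=c_0m_r\rho^2\le s^2$.
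- The other shells have $a>r$ and $1\le(5\lambda a^2)^2$. The absolute value of their contribution is at most
$$p_r\sum_a(5\lambda a^2)^2e^{-a^2/16r^2}=25Kc_0^2m_r^2p_r\le c_0m_rp_r/80.$$

Hence $\pi A_{\rm blind}\ge c_0M_1^*(s)/80-12Ks^2$. This completes (b).

**Original attack.** Rescale so that $\sigma=1$. If $s^2>1/2$, the lower bounds are trivial once $C\ge2c$. Otherwise, use the schemes and detectors just constructed for the extended attack with noise variance $1-s^2$ and denoiser $q_1$.

The original attack differs only in having noise variance $1$. By Lemma 2, the two noise laws are within total variation $s^2\sqrt d/(1-s^2)\le2s^2\sqrt d$. The acceptance probability on watermarked inputs changes by at most this amount, and on clean inputs it remains $1/2$. This proves (a). ∎

## E Proof of Lemma 3

**Statement.** *If $0<\lambda a^2\le1/5$ and $0\le w_0\le w(\|V\|)\le w_1$ on $S_a$, then $\mathbb E[\mathbf 1_{S_a}w\sin(\lambda\langle U,V\rangle)]\ge\lambda a^2(w_0p_a/20-12w_1\lambda^2a^2)$.*

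*Proof.* We first show that, for every $z>0$,

$$\mathbb P\big[\|V\|\le a,\ |\langle U,V\rangle|>2a^2+za\big]\le2e^{-z^2/2}. \tag{8}$$

Fix $X=x$. Let $\mu_x$ be $\mathcal R$ translated by $-x$ and restricted to the ball $\|v\|\le a$. We may assume $\mu_x\ne0$, since otherwise the event has conditional probability zero. Define

$$n(v\mid u)=\frac{e^{\langle u,v\rangle-\|v\|^2/2}}{\int e^{\langle u,v'\rangle-\|v'\|^2/2}\,\mu_x(dv')}.$$

Given $U=u$, the law of $V$ restricted to the ball has $\mu_x$-density at most $n(v\mid u)$, because restricting to the ball only decreases the normalizing constant.

The gradient $\nabla_u\ln n(v\mid u)$ is a difference of two points of the ball, so its norm is at most $2a$. For real $\zeta$, a Gaussian change of variables gives

$$\mathbb E\big[\mathbf 1_{\|V\|\le a}e^{\zeta\langle U,V\rangle}\mid X=x\big]\le\int e^{\zeta^2\|v\|^2/2}\,\mathbb E\,n(v\mid U+\zeta v)\,\mu_x(dv)\le e^{\zeta^2a^2/2+2|\zeta|a^2}.$$

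The last step uses $n(v\mid u+\zeta v)\le e^{2|\zeta|a^2}n(v\mid u)$ and $\int n(v\mid u)\,\mu_x(dv)=1$. Markov's inequality with $\zeta=\pm z/a$ proves (8).

Next, put $Y=X+U$ and

$$T=\Big\langle Y-\frac{X+X'}2,\ V\Big\rangle=\langle U,V\rangle-\frac{\|V\|^2}2.$$

Exchanging $X$ and $X'$ preserves the law of $(Y,X,X')$. It fixes $\|V\|$ and changes the sign of $T$. Therefore

$$\mathbb E\big[\mathbf 1_{S_a}w\sin(\lambda\langle U,V\rangle)\big]=\mathbb E\big[\mathbf 1_{S_a}w\sin(\lambda\|V\|^2/2)\cos(\lambda T)\big]. \tag{9}$$

On $S_a$ we have $\lambda a^2/8<\lambda\|V\|^2/2\le1/10$, so

$$\lambda a^2/10\le\sin(\lambda\|V\|^2/2)\le\lambda a^2/2.$$

Let $E$ be the event in (8) with $z=1/(2\lambda a)$. Then $\mathbb P(E)\le4/z^2=16\lambda^2a^2$. On $S_a\setminus E$,

$$\lambda|T|\le\tfrac52\lambda a^2+\tfrac12\le1.$$

Thus $\cos(\lambda T)\ge\frac12-\frac32\mathbf 1_E$ on $S_a$. Substituting into (9) gives the lower bound

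$$\frac12\cdot\frac{\lambda a^2}{10}\,w_0p_a-\frac32\cdot\frac{\lambda a^2}2\,w_1\cdot16\lambda^2a^2,$$

which is the claimed expression. ∎

## F Proof of Proposition 1

**Statement.** *For $0<s\le\sigma$, there is an instance with $M_\sigma(s/\sigma)\le2e^{-\eta^2/36}$ and blind advantage at least $1-3e^{-\eta^2/72}$.*

*Proof.* Rescale so that $\sigma=1$, and put $p=e^{-\eta^2/36}$. Let $X=0$ with probability $1-p$, and let $X\sim\mathcal N(0,s^2I)$ otherwise. Take $\delta=k\sim\mathcal N(0,s^2I)$ and $D(x')=\mathbf 1_{x'\ne0}$.

Since $\mathcal R^t=\mathcal R$, we have $e_1=p$ and $M_1(s)\le\mathbb P[V_1\ne0]\le2p$.

Let $g_0$ and $g_1$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(0,(1+s^2)I)$. As $s\le1$,

$$\int\sqrt{g_0g_1}=\Big(1-\frac{s^4}{(2+s^2)^2}\Big)^{d/4}\le p.$$

Given $X=0$, the noisy watermarked image has key-averaged density $g_1$. Hence

$$\mathbb E_ke_0\le p+\int g_1\frac{(1-p)g_0}{(1-p)g_0+pg_1}\le p+\int\min\{g_1,g_0/p\}\le p+p^{-1/2}\int\sqrt{g_0g_1}\le p+\sqrt p.$$

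It follows that $\mathbb E_k[e_0+e_1]\le3\sqrt p$. ∎
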